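# How many patients does equivalence take? Optimal testing and quantification of the area between survival curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The area between two survival curves (ABC) has been proposed as a measure of equivalence that stays meaningful when the curves cross. We determine how many right-censored observations are needed to establish equivalence in this sense, and how many to estimate the area. For identical curves, the smallest sample size at which any valid test certifies a margin $\varepsilon$ is asymptotic to $(r^*/\varepsilon)^2$. One test, valid at every sample size, attains the constant $r^*$ without knowing the distributions. For an arbitrary limiting covariance, a convex program gives $r^*$ up to universal constants. For Kaplan–Meier curves, restricted means, equivalence tests, optimal estimators and the plug-in estimator are governed by four different norms of one explicit sequence. At level 5% and power 90%, equivalence never takes more than 25% more patients than the best test of equality. Without censoring, we obtain necessary and sufficient conditions for root-$n$ testing and estimation of the Wasserstein distance on the half-line. Both are strictly weaker than the condition required by the empirical distance.

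## 1 Introduction

An equivalence trial aims to show that two treatments differ by less than a given margin. For time-to-event outcomes, the difference is usually expressed by a hazard ratio (Wellek, 1993) or by restricted mean survival times (RMST). The first presupposes proportional hazards, and the second can vanish for very different curves. Mack, Möllenhoff and Dobler (2026) therefore use the area between the curves, following work of Lin and Xu (2010) and Liu et al. (2020) on tests of equality and of Bastian et al. (2024) on regression curves.

Their resampling tests have the correct limiting level at each fixed distribution, but some of their simulated type-I errors exceed 30%. They conclude that the problem calls for larger samples than tests of equality or other survival estimands do. This leaves open whether the extra patients are required by the problem or only by the methods. Deciding this takes lower bounds for all procedures, together with procedures that match them.

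For one smooth real parameter, optimal equivalence tests are due to Janssen (2000) and Romano (2005). The ABC is not smooth, and its null hypothesis is the complement of an infinite-dimensional ball. Related $\ell^1$ problems are well understood when the coordinates are independent or multinomial. For testing, see Ingster and Suslina (2003), Valiant and Valiant (2017) and Kania et al. (2025). For estimation, see Lepski et al. (1999), Cai and Low (2011) and Jiao et al. (2018). Abdalla et al. (2026) give geometric bounds for general Gaussian detection problems. We know of no formula for $L^1$ testing under an arbitrary covariance, and of no optimality result for the ABC.

Without censoring, the unnormalized ABC is the Wasserstein distance. Its empirical version is root-$n$ consistent at equal distributions exactly when $\int\sqrt S<\infty$ (del Barrio et al., 1999). Feldman et al. (2024) obtain instance-optimal estimators of the distribution itself, up to logarithmic factors. We show that the distance can be tested and estimated at rate root-$n$ beyond the classical condition, and we find both thresholds.

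Section 2 fixes notation. Section 3 identifies the optimal sample size and compares it with that of equality tests. Section 4 contains the main results, which evaluate it and solve the corresponding estimation problem. Section 5 gives examples and recommendations. All proofs are in the appendices.

## 2 Notation

Fix $\kappa_1,\kappa_2>0$ with sum one. Group 1 has $n_1=\lceil\kappa_1n\rceil$ patients and group 2 has $n_2=n-n_1$. We observe independent pairs $(\min(T_{ij},C_{ij}),\mathbb 1\{T_{ij}\le C_{ij}\})$. The times $T_{ij}$ and $C_{ij}$ are independent, with survival functions $S_j$ and $G_j$. We call $P=(S_1,S_2,G_1,G_2)$ a *scenario*. No continuity is assumed.

Let $\mu$ be the uniform distribution on $[0,\tau]$. The ABC and the RMST distance are
$$\Delta_\tau=\int|S_1-S_2|\,d\mu\qquad\text{and}\qquad\Big|\int(S_1-S_2)\,d\mu\Big|.$$
More generally, let $\rho$ be a continuous seminorm on $\mathbb B=L^p(\nu)$, where $1\le p<\infty$ and $\nu$ is a finite measure on $[0,\tau]$. We test
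$$H_0:\rho(S_1-S_2)\ge\varepsilon\qquad\text{against}\qquad H_1:\rho(S_1-S_2)<\varepsilon .$$

A trial is powered at a *planning scenario* $P_0$ with $S_1=S_2=S$ and $S(\tau)G_j(\tau)>0$ for $j=1,2$. For $\alpha,\beta\in(0,1/2)$, let $n^*(\varepsilon;\alpha,\beta)$ be the smallest $n$ for which some test has level $\alpha$ under **every** scenario in $H_0$ and power at least $1-\beta$ at $P_0$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_\alpha+z_\beta$. The symbol $\asymp$ denotes two-sided bounds with universal constants, unless an example is being discussed.

Let $\hat S_j$ be the Kaplan–Meier estimators, $A_j$ the cumulative hazards, $y_j(t)=S_j(t-)G_j(t-)$, and
$$\Gamma_j(t)=\frac1{\kappa_j}\int_{[0,t]}\frac{dA_j}{(1-\Delta A_j)\,y_j},\qquad\Gamma=\Gamma_1+\Gamma_2 .$$
Under $P_0$, the process $\sqrt n(\hat S_1-\hat S_2)$ converges to a centered Gaussian process $\mathbb G$ with covariance
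$$K(s,t)=S(s)S(t)\,\Gamma(s\wedge t).\tag{1}$$

In the *Gaussian experiment* one observes $\xi+\theta$, where $\xi$ is the isonormal process on a separable Hilbert space $H$ and $\theta\in H$ is unknown. For $P_0$ we take $H=L^2([0,\tau],d\Gamma)$ and $k_t=S(t)\mathbb 1_{[0,t]}$, so that $\mathbb G(t)=\xi(k_t)$. Put
$$h_\theta(t)=\langle k_t,\theta\rangle,\qquad\rho(\theta)=\rho(h_\theta),\qquad\sigma=\sup_{|\theta|\le1}\rho(\theta),$$
and assume $\sigma>0$. A triple $(r;\alpha,\beta)$ is *feasible* if some test $\varphi$ satisfies $E_0\varphi\ge1-\beta$, and $E_\theta\varphi\le\alpha$ whenever $\rho(\theta)\ge r$. Let $r^*(\alpha,\beta)$ be the infimum of the feasible $r$.

## 3 Asymptotic Inference

The Gaussian experiment gives the exact cost of a trial, even though the level must hold at every sample size and over the entire nonparametric null hypothesis.

**Theorem 1.**

(a) For every planning scenario, $\varepsilon^2n^*(\varepsilon;\alpha,\beta)\to r^*(\alpha,\beta)^2$ as $\varepsilon\to0$.

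(b) There are tests $\varphi_{n,\varepsilon}$, depending on neither $P_0$ nor $\beta$, that have level $\alpha$ for all $n$ and $\varepsilon$. At every planning scenario and for every $\beta$,
$$\liminf\sqrt n\,\varepsilon_n>r^*(\alpha,\beta)\quad\text{implies}\quad\liminf E_{P_0}\varphi_{n,\varepsilon_n}>1-\beta .$$

Now consider a test of equality that has size $\alpha$ at $P_0$ and detects every distance of at least $\varepsilon$ with probability $1-\beta$. It is the complement of an equivalence test with the two errors interchanged. The smallest sample size for such a test is therefore $n^*(\varepsilon;\beta,\alpha)$.

**Theorem 2.** Let $\alpha\le\beta$ and $\alpha'=\alpha(1-\alpha)/(1-\beta)$. For every $\rho$ and every planning scenario,
$$1\le\lim_{\varepsilon\to0}\frac{n^*(\varepsilon;\alpha,\beta)}{n^*(\varepsilon;\beta,\alpha)}\le\Big(\frac{z_\alpha+z_{\alpha'}}{z_\alpha+z_\beta}\Big)^2 .$$

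Equivalence is thus never cheaper than equality, which confirms one part of the assessment of Mack et al. (2026). The surcharge is bounded, however. For $\alpha=0.05$, the upper bound is below $1.67$ at 80% power and below $1.25$ at 90% power.

## 4 Optimal tests and estimators

### 4.1 Arbitrary covariance

In this subsection $\mu$ is any measure on any index set, and $t\mapsto k_t\in H$ is any measurable map with $\int|k_t|\,d\mu<\infty$. We take $K(s,t)=\langle k_s,k_t\rangle$ and $\rho(\theta)=\int|h_\theta|\,d\mu$. This covers the limit experiments for $L^1$ distances in competing risks, multi-state and regression models. Define $\mathcal E$ by the convex program
$$\mathcal E^4=\inf\Big\{\iint\frac{K(s,t)^2}{w(s)w(t)}\,d\mu(s)\,d\mu(t):\ w\ge0,\ \int w\,d\mu=1\Big\},\tag{2}$$
with the convention $0/0=0$.

A *weighted Cramér–von Mises test* declares equivalence when the centered version of $\int(h_\theta+\mathbb G)^2/w\,d\mu$ is small. The statistic is defined precisely in (4) below.

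**Theorem 3.**

(a) For all covariances and all $\alpha,\beta\le1/4$,
$$r^*(\alpha,\beta)^2\asymp\sigma^2z^2+\mathcal E^2z .$$

(b) Fix $\alpha$ and $\beta$. Along any sequence of covariances with $\sigma/\mathcal E\to0$,
$$\frac2\pi-o(1)\le\frac{r^*(\alpha,\beta)^2}{\sqrt2\,z\,\mathcal E^2}\le1+o(1).$$

Both upper bounds are attained by weighted Cramér–von Mises tests.

The term $\sigma^2z^2$ is the cost of the hardest single linear contrast. The term $\mathcal E^2z$ is the cost of not knowing where the curves cross. When the latter dominates, the test weighted by the solution of (2) has efficiency at least $2/\pi$ relative to the best test, whatever the covariance.

### 4.2 Kaplan–Meier curves

We return to (1). Since $K\ge0$, the ABC and the RMST distance share the same $\sigma^2=\iint K\,d\mu\,d\mu$, the asymptotic variance of the RMST difference. Let $v(t)=S(t)\sqrt{\Gamma(t)}$ be the standard deviation of $\mathbb G(t)$. Split the follow-up wherever $\Gamma$ quadruples:
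$$I_k=\{t:4^k\le\Gamma(t)<4^{k+1}\},\qquad a_k=\int_{I_k}v\,d\mu,\qquad k\in\mathbb Z .$$
With $a_1^*\ge a_2^*\ge\dots$ denoting the decreasing rearrangement, define the norm
$$\|a\|_{\log}=\sum_{j\ge1}\frac{a_j^*}{\sqrt{\log(j+1)}} .$$

For quantification, consider all scenarios whose four functions are within $\delta$ of those of $P_0$, uniformly on $[0,\tau]$. Let $l_n(\delta)$ be the infimum of the half-lengths of fixed-length intervals that cover $\Delta_\tau$ with probability at least $1-\alpha$ under all of them.

**Theorem 4.** Let $\alpha,\beta\le1/4$.

(a) For the RMST distance, $r^*\asymp z\|a\|_2$.

(b) For the ABC, $r^*\asymp z\|a\|_2+\sqrt z\,\|a\|_{4/3}$.

(c) There are a universal $c>0$ and a constant $C_\alpha$, depending only on $\alpha$, such that for all sufficiently small $\delta>0$,
$$c\|a\|_{\log}\le\liminf\sqrt n\,l_n(\delta)\le\limsup\sqrt n\,l_n(\delta)\le C_\alpha\|a\|_{\log}.$$

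(d) Let $\hat\Delta_\tau=\int|\hat S_1-\hat S_2|\,d\mu$. Under $P_0$, the $(1-\alpha)$-quantile of the limit law of $\sqrt n\hat\Delta_\tau$ lies between $\|a\|_1/4$ and $\|a\|_1/\alpha$.

The exponent $4/3$ corresponds to the $2/3$-norm of Valiant and Valiant (2017) for multinomial data. The four norms are comparable when a few blocks dominate. The next result makes the comparison with the RMST sharp. Let $q_\beta$ be the $(1-\beta)$-quantile of $\int|\mathbb G|\,d\mu$.

**Theorem 5.** For every planning scenario,
$$r^*_{\rm RMST}\le r^*_{\rm ABC}\le\sigma z_\alpha+q_\beta .$$
For fixed $\alpha$, we have $(\sigma z_\alpha+q_\beta)^2-(r^*_{\rm RMST})^2\to0$ as $\beta\to0$.

As the power grows, both optimal sample sizes diverge in units of $\varepsilon^{-2}$, while their *difference* tends to zero. In this limit, certifying the whole curve costs no more than certifying its mean.

**Remark 6.** The upper bound belongs to a simple confidence-bound test of the kind studied by Berger (1982):
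$$\text{declare equivalence if}\quad\hat\Delta_\tau+z_\alpha\hat\sigma/\sqrt n\le\varepsilon .\tag{3}$$
Here $\hat\sigma^2$ is the Greenwood-type estimator of the asymptotic variance of the RMST difference. With $s=\operatorname{sign}(S_1-S_2)$,
$$\hat\Delta_\tau-\Delta_\tau\ge\int s\,\{(\hat S_1-\hat S_2)-(S_1-S_2)\}\,d\mu .$$
Because the covariance is nonnegative, the limiting variance on the right is largest for $s\equiv1$. By Lemma A.3, (3) has asymptotic level $\alpha$ uniformly over scenarios in which that largest variance and $S_j(\tau)G_j(\tau)$ are bounded away from zero.

### 4.3 Unbounded follow-up

Without censoring, the four norms become thresholds for the root-$n$ rate. Let $S>0$ be a survival function with finite mean, and let $M>1$. Let $\mathcal C$ be the class of pairs with $S_1,S_2\le MS$, and put
$$W=\int_0^\infty|S_1-S_2|\,dt,\qquad b_k=\int_{\{4^k\le1/S<4^{k+1}\}}\sqrt{S(t)}\,dt,\quad k\ge0 .$$
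We set $\|b\|_{\log}=\infty$ if $b_k$ does not tend to zero.

**Theorem 7.** Let $\alpha,\beta\le1/4$.

(a) For some $C<\infty$ and all large $n$, there are tests of $W\ge C/\sqrt n$ with level $\alpha$ on $\mathcal C$ and power $1-\beta$ at $S_1=S_2=S$, if and only if
$$\int_0^\infty\{t\,S(t)^2\}^{1/3}\,dt<\infty .$$

(b) There are estimators $T_n$ with $\sqrt n(T_n-W)$ asymptotically tight, uniformly over $\mathcal C$, if and only if $\|b\|_{\log}<\infty$.

## 5 Examples

### 5.1 Three scenarios

*A short tail.* For uncensored lifetimes uniform on $[0,1]$ and $\tau\uparrow1$, the process $\mathbb G$ is a multiple of a Brownian bridge $B$. The $0.9$-quantile of $\int|B|$ is about $0.499$ (Johnson and Killeen, 1983), and $\int B$ has variance $1/12$. For $\alpha=0.05$ and $\beta=0.1$, Theorem 5 gives $3.28\,\sigma\le r^*_{\rm RMST}\le r^*_{\rm ABC}\le3.38\,\sigma$. So (3) needs less than 7% more patients than the best RMST test, and hence than the best ABC test.

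*A heavy tail.* For $S(t)=(1+t)^{-2}$ without censoring, $N\asymp\log\tau$ blocks have comparable size. The sample sizes for the four tasks in Theorem 4 are then in the proportions
$$1:\sqrt N:N/\log N:N .$$

*The thresholds.* Suppose $S(t)=t^{-2}(\log t)^{-p}(\log\log t)^{-q}$ for large $t$, so that $b_k\asymp k^{-p/2}(\log k)^{-q/2}$. For $q=0$, the variance is finite if and only if $p>1$. Root-$n$ equivalence testing is possible if and only if $p>3/2$. For $p=2$, root-$n$ estimation is possible if and only if $q>1$, whereas the empirical distance requires $q>2$.

### 5.2 Practical recommendations

- A trial using (3) can be planned with $n=(\sigma z_\alpha+q_\beta)^2/\varepsilon^2$, where $q_\beta$ is simulated from (1).
- The RMST sample size is a lower bound for every valid ABC test. If the two numbers are close, little can be gained asymptotically by replacing (3).
- If many blocks contribute comparably, a weighted Cramér–von Mises statistic is preferable. Lemma A.6 gives an explicit weight.

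## 6 Conclusion and Discussion

Establishing equivalence in the ABC costs at most a modest factor more than testing equality. Its cost relative to the RMST is measured by $\|a\|_{4/3}/\|a\|_2$ and disappears at high power. Estimating the area can be much harder than testing it, and the plug-in estimator can be worse than the optimal one by an unbounded factor.

The results have limits. Power is evaluated at equal curves, the usual planning assumption. The test in Theorem 1(b) establishes attainability, but its tuning constants are not explicit. The universal constants have not been optimized, and we report no simulations. Theorem 3 applies to any Gaussian limit, but we prove the passage from data to the limit only for the two-sample survival model and for distances that are continuous on some $L^p$ with $p<\infty$. Other models need analogues of Lemmas A.2 and A.3.

## Appendix

Appendix A proves Theorems 1–5. Appendix B treats unbounded follow-up. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\phi$ is the standard normal density.

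## A Proofs

Tests in the Gaussian experiment form a weak\* compact set, on which every map $\varphi\mapsto E_\theta\varphi$ is continuous. Closed constraints on a power function can therefore be met simultaneously whenever every finite subfamily can. We refer to this as *compactness*.

We also use the inequality of Ehrhard (1983). For standard Gaussian measure $\gamma$, convex sets $C_0,C_1$ and $0\le s\le1$,
$$\Phi^{-1}\gamma\big((1-s)C_0+sC_1\big)\ge(1-s)\Phi^{-1}\gamma(C_0)+s\,\Phi^{-1}\gamma(C_1).$$
The convexity of optimal regions used next goes back to Birnbaum (1955).

**Lemma A.1.** Let $(r;\alpha,\beta)$ be feasible.

(a) For $\lambda\ge1$, the triple $(\lambda r;\Phi(z_\beta-\lambda z),\beta)$ is feasible.

(b) If $\alpha\le\beta$, then $(r;\beta,\alpha)$ is feasible.

*Proof.* By compactness, it suffices to treat a finite set $F$ of nonzero null points, which makes the problem finite-dimensional. For a prior $\pi$ on $F$, put
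$$L_\pi(x)=\int e^{\langle\theta,x\rangle-|\theta|^2/2}\,d\pi(\theta).$$
This function is log-convex, analytic and nonconstant. Among tests with $E_0\varphi\ge1-\beta$, the unique minimizer of $\int E_\theta\varphi\,d\pi$ is thus the indicator of the convex set $\{L_\pi\le c\}$ of measure $1-\beta$. By the minimax theorem, the minimizer of $\max_FE_\theta\varphi$ is this test for a least favorable $\pi$.

(a) Let $F\subset\{\rho\ge\lambda r\}$, and let $C$ be the optimal set for $F/\lambda$. For $\theta\in F$, the function $g(s)=\Phi^{-1}\gamma(C-s\theta/\lambda)$ is concave, with $g(0)=z_\beta$ and $g(1)\le-z_\alpha$. Hence $g(\lambda)\le z_\beta-\lambda z$.

(b) Fix $\pi$ on $F\subset\{\rho\ge r\}$. By Ehrhard's inequality, $t\mapsto\Phi^{-1}\gamma(\log L_\pi\le t)$ is concave, so its inverse $\psi$ is convex. The optimal test with $E_0\varphi=\Phi(y)$ has average null rejection probability
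$$B(y)=\int_{-\infty}^ye^{\psi}\phi .$$
Write $B(z_\beta)=\Phi(z_\beta-s)$. Feasibility gives $s\ge z$.

Put $\psi_0(y)=sy-s^2/2$. The function $(e^\psi-e^{\psi_0})\phi$ integrates to zero on each side of $z_\beta$. So the convex function $\psi-\psi_0$ has a zero on each side. It is nonpositive between these zeros and nonnegative to their right. It follows that $B(y)\le\Phi(y-s)$ for all $y\ge z_\beta$. In particular $B(z_\alpha)\le\beta$. This holds for every $\pi$, and the minimax theorem finishes the proof. ∎

We next relate the censored data to the Gaussian experiment. For bounded $\theta\in H$, let $P_{n,\theta}$ have the censoring distributions of $P_0$ and the hazard measures
$$\Big(1+\frac{(-1)^j\theta}{\sqrt n\,\kappa_jy_j}\Big)dA\quad\text{on }[0,\tau],$$
where $A$ and $y_j$ belong to $P_0$. After $\tau$ the hazard is unchanged. This is a scenario for large $n$, because $\Delta A\le1-S(\tau)$ on $[0,\tau]$.

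**Lemma A.2.** Under $P_{n,\theta}$, we have $\sqrt n(S_1-S_2)\to h_\theta$ uniformly on $[0,\tau]$. For any tests $\varphi_n$ along a subsequence, there is a Gaussian test $\varphi$ such that, for all bounded $\theta$,
$$\liminf E_{P_{n,\theta}}\varphi_n\le E_\theta\varphi\le\limsup E_{P_{n,\theta}}\varphi_n .$$

*Proof.* Duhamel's formula gives $\sqrt n(S_j/S-1)\to(-1)^{j+1}\int_{[0,\cdot]}\theta\,d\Gamma_j$ uniformly, which proves the first claim.

For a hazard $(1+sg)\,dA$ with bounded $g$, the log-likelihood ratio of one observation is smooth in $s$ near zero, with bounded derivatives. Its score is $\int g\,dM/(1-\Delta A)$, where $M$ is the counting process martingale. The score has variance $\int g^2y_j\,dA/(1-\Delta A)$. Hence every finite-dimensional family $P_{n,\theta}$ is locally asymptotically normal, with information $\int\theta^2d\Gamma$.

In such a family, a pointwise limit of power functions is a power function of the limit experiment (van der Vaart, 1998, Theorem 15.1). This proves the claim for finitely many $\theta$. Compactness gives the rest. ∎

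Let $\mathcal P_\eta$ consist of the scenarios with $S_j(\tau)G_j(\tau)\ge\eta$ for both $j$. Let $d$ be the bounded Lipschitz distance between laws on $\mathbb B$. Put
$$Z_n=\sqrt n\{(\hat S_1-\hat S_2)-(S_1-S_2)\},$$
and let $\gamma_P$ be the law of $S_1W_1(\Gamma_1)+S_2W_2(\Gamma_2)$, for independent Wiener processes $W_1,W_2$. Let $\hat\gamma$ be the same law with Kaplan–Meier and Greenwood estimates inserted. If a group has no observation beyond $\tau$, let $\hat\gamma$ be the point mass at zero.

**Lemma A.3.** Uniformly over $\mathcal P_\eta$, the estimates of $S_j$ and $\Gamma_j$ are consistent in supremum norm, and $E\,d(\hat\gamma,\gamma_P)\to0$, as both group sizes diverge. If the group sizes are $(\kappa_j+o(1))n$, then also $d(\mathcal L(Z_n),\gamma_P)\to0$ uniformly.

*Proof.* Consider one group. Order the possible observations by time, placing events before censorings at ties. The randomized probability integral transform in this order is a uniform variable $U$, and the event indicator is a function $e(U)$.

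The product-limit and Greenwood formulas telescope over ties. So the estimates at $t$ equal those computed from the pairs $(U_i,e(U_i))$ at the point $u=F(t)\le1-\eta$, where $F$ is the distribution function of the observed time. The corresponding population quantities are
$$\tilde S(u)=\exp\Big(-\int_0^u\frac{e(x)}{1-x}\,dx\Big),\qquad\kappa_j\tilde\Gamma(u)=\int_0^u\frac{e(x)}{(1-x)^2}\,dx .$$
Uniform consistency follows from the Glivenko–Cantelli theorem and integration by parts. Coupling through the same $W_1,W_2$ gives the claim for $\hat\gamma$.

Now take any sequence of scenarios. The functions $u\mapsto\int_0^ue$ are 1-Lipschitz, so they converge uniformly along a subsequence. The normalized Kaplan–Meier martingale then has jumps of order $n^{-1/2}$, with probability tending to one, and a predictable variation with a continuous deterministic limit. By Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1), it converges weakly on $[0,1-\eta]$ to the corresponding time-changed Wiener process. Composition with $F$ is 1-Lipschitz in supremum norm. Since the sequence was arbitrary, uniformity follows. ∎

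**Lemma A.4.** If $r>r^*(\alpha,\beta)$, there is a Lipschitz function $\varphi:\mathbb B\to[0,1]$ with
$$E\varphi(\mathbb G)>1-\beta,\qquad\sup_{h\in\mathbb B:\ \rho(h)\ge r}E\varphi(h+\mathbb G)<\alpha .$$

*Proof.* Choose $r_0\in(r^*,r)$. Apply Lemma A.1(a) and mix with the constant test 1. This gives a test $\varphi_0$ with power above $1-\beta$ and size below $\alpha$ on $\{\rho\ge r_0\}$.

There are $\ell_i\in\mathbb B^*$ and orthonormal $\theta_i\in H$ such that $\ell_i(\mathbb G)=\xi(\theta_i)$, and such that $\Pi_mx=\sum_{i\le m}\ell_i(x)h_{\theta_i}$ satisfies $\|\mathbb G-\Pi_m\mathbb G\|\to0$ almost surely (Bogachev, 1998, Theorem 3.5.1). Let $\varphi_1:\mathbb R^m\to[0,1]$ be the conditional expectation of $\varphi_0$ given the first $m$ coordinates. It has the same power function as $\varphi_0$ on their span.

Choose $\lambda<1$ and $\delta>0$ with $\lambda(r-2\delta\|\rho\|)\ge r_0$, where $\|\rho\|$ is the Lipschitz constant of $\rho$. For $Z\sim N(0,I_m)$, the function
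$$\varphi_2(y)=E\varphi_1(\lambda y+\sqrt{1-\lambda^2}\,Z)$$
is Lipschitz and satisfies $E\varphi_2(u+Z)=E\varphi_1(\lambda u+Z)$. Set
$$\varphi(x)=\varphi_2(\ell_1(x),\dots,\ell_m(x))\,\chi(\|x-\Pi_mx\|/\delta),$$
where $\chi$ is Lipschitz with values in $[0,1]$, equals 1 on $[0,1/2]$ and vanishes on $[1,\infty)$.

Let $\rho(h)\ge r$. If $\|h-\Pi_mh\|\ge2\delta$, then $E\varphi(h+\mathbb G)\le P(\|\mathbb G-\Pi_m\mathbb G\|\ge\delta)$. Otherwise $\rho(\lambda\Pi_mh)\ge r_0$, and the size bound of $\varphi_0$ applies. The power loss is at most $P(\|\mathbb G-\Pi_m\mathbb G\|>\delta/2)$. A large $m$ completes the proof. ∎

*Proof of Theorem 1.* (b) Set aside $\lceil\sqrt n\rceil$ pilot observations in each group and compute $\hat\gamma$ from them. Replace $\hat\gamma$ by the first member of a fixed countable dense set of laws that lies within $1/n$ of it. This makes the selection below measurable. Compute $\hat S_j$ and $Z_n$ from the remaining data.

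By Lemma A.3, there are positive $\eta_n,\delta_n\to0$ with
$$\sup_{\mathcal P_{\eta_n}}\{d(\mathcal L(Z_n),\gamma_P)+E\,d(\hat\gamma,\gamma_P)\}\le\delta_n .$$
Use the zero test for the finitely many $n$ at which the groups are too small or $\sqrt{\delta_n}>\alpha$. Otherwise, consider the $\delta_n^{-1/2}$-Lipschitz tests $\varphi$ with
$$\int\varphi(h+x)\,d\hat\gamma(x)\le\alpha-\sqrt{\delta_n}\quad\text{whenever }\rho(h)\ge\sqrt n\,\varepsilon .$$
Let $\hat\varphi$ maximize $\int\varphi\,d\hat\gamma$ among them, up to $1/n$. Reject with probability $\hat\varphi(\sqrt n(\hat S_1-\hat S_2))$, provided that in each group a fraction of at least $\eta_n/\alpha$ of the observations exceeds $\tau$.

Outside $\mathcal P_{\eta_n}$, Markov's inequality bounds the rejection probability by $\alpha$. For a null scenario in $\mathcal P_{\eta_n}$, independence of the pilot sample bounds it by $\alpha-\sqrt{\delta_n}+\delta_n^{-1/2}\delta_n=\alpha$.

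Under $P_0$, with probability tending to one, the proviso holds and the test $\varphi$ of Lemma A.4 is among the candidates. The power is then at least $E\varphi(\mathbb G)-o(1)$.

(a) Part (b) gives the upper bound. For the lower bound, suppose that $n^*\le r^2/\varepsilon^2$ along a sequence $\varepsilon\to0$. Surplus observations may be ignored, so we may take $n=\lfloor r^2/\varepsilon^2\rfloor$. Lemma A.2 yields a Gaussian test with power at least $1-\beta$, and with $E_\theta\varphi\le\alpha$ for all bounded $\theta$ with $\rho(\theta)>r$. By density and continuity, boundedness can be dropped. Hence $r\ge r^*$. ∎

*Proof of Theorem 2.* By Theorem 1, the limit is $r^*(\alpha,\beta)^2/r^*(\beta,\alpha)^2$. It is at least one by Lemma A.1(b).

If $(r;\beta,\alpha)$ is feasible, Lemma A.1(a) with $\lambda=(z_\alpha+z_{\alpha'})/z\ge1$ makes $(\lambda r;\alpha',\alpha)$ feasible. Multiplying that test by $(1-\beta)/(1-\alpha)$ shows that $(\lambda r;\alpha,\beta)$ is feasible. ∎

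For a weight $w$, define the operator $A_w$ by $\langle\theta,A_w\theta\rangle=\int h_\theta^2/w\,d\mu$. The Cauchy–Schwarz inequality gives $\rho(\theta)^2\le\langle\theta,A_w\theta\rangle$. The squared Hilbert–Schmidt norm $\|A_w\|_F^2$ is the double integral in (2). For an operator $\Sigma\succeq0$, put $q_\Sigma(t)=\langle k_t,\Sigma k_t\rangle^{1/2}$.

The following duality adapts the change-of-density argument behind the little Grothendieck theorem (see Pisier, 2012).

**Lemma A.5.** We have $\mathcal E=\max\{\int q_\Sigma\,d\mu:\Sigma\succeq0,\ \|\Sigma\|_F\le1\}$. For a maximizer $\Sigma$, the weight $w_1=q_\Sigma/\mathcal E$ satisfies
$$A_{w_1}=\mathcal E^2\Sigma,\qquad\|A_{w_1}\|_F=\mathcal E^2,\qquad\|\Sigma\|_{\rm op}\le(\sigma/\mathcal E)^{2/3}.$$
There is also a weight $w_2$ with $\|A_{w_2}\|_{\rm op}\le\pi\sigma^2/2$.

*Proof.* Let $\mathcal S$ be the positive part of the unit ball of either the Hilbert–Schmidt norm or the trace norm. Both sets are convex and weakly compact in the Hilbert–Schmidt space. By dominated convergence, $\int q_\Sigma\,d\mu$ attains its maximum $m$ at some $\Sigma\in\mathcal S$.

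For $\Sigma'\in\mathcal S$, differentiate along the segment from $\Sigma$ to $\Sigma'$. By concavity the difference quotients are monotone, and we obtain $\int q_{\Sigma'}^2/q_\Sigma\,d\mu\le m$. Thus $w=q_\Sigma/m$ satisfies
$$\operatorname{tr}(A_w\Sigma')\le m^2\quad\text{for all }\Sigma'\in\mathcal S,$$
with equality at $\Sigma'=\Sigma$.

In the Hilbert–Schmidt case, this gives $\|A_w\|_F=m^2$ and $A_w=m^2\Sigma$. Any other weight $w'$ satisfies $m^2\le\int q_\Sigma^2/w'\,d\mu\le\|A_{w'}\|_F$. So $m=\mathcal E$.

Let $(s,u)$ be the top eigenpair of $\Sigma$. Then $w_1\ge\sqrt s\,|h_u|/\mathcal E$, and therefore
$$\mathcal E^2s=\int h_u^2/w_1\,d\mu\le\mathcal E\sigma/\sqrt s .$$
This is the bound on $\|\Sigma\|_{\rm op}$.

In the trace case, we get $\|A_w\|_{\rm op}\le m^2$. For $\theta\sim N(0,\Sigma)$, we have $\sqrt{2/\pi}\,m=E\rho(\theta)\le\sigma E|\theta|\le\sigma$. ∎

*Proof of Theorem 3.* Let $\lambda_i$ be the eigenvalues of $A_w$, and let $X_i$ be the coordinates of the observation in its eigenbasis. The weighted Cramér–von Mises statistic is
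$$T=\sum_i\lambda_i(X_i^2-1).\tag{4}$$
Write $F=\|A_w\|_F$, $\Lambda=\|A_w\|_{\rm op}$ and $R=\langle\theta,A_w\theta\rangle\ge\rho(\theta)^2$.

*Upper bound in (a).* Take $w=(w_1+w_2)/2$, so that $F\le2\mathcal E^2$ and $\Lambda\le\pi\sigma^2$. Let $x=\log(1/\min(\alpha,\beta))\le Cz^2$. Under $\theta=0$, Lemma 1 of Laurent and Massart (2000) gives
$$P(T>2F\sqrt x+2\Lambda x)\le e^{-x}.$$
For general $\theta$ and $s>0$, direct calculation gives $\log E_\theta e^{-s(T-R)}\le s^2(F^2+2\Lambda R)$. With probability at least $1-e^{-x}$, therefore,
$$T>R-2\sqrt{(F^2+2\Lambda R)x}\ge R/2-2F\sqrt x-4\Lambda x .$$
Rejecting when $T\le2F\sqrt x+2\Lambda x$ shows that $r^2=8F\sqrt x+12\Lambda x$ is feasible.

*Lower bound in (a).* The Neyman–Pearson lemma gives $r^*\ge\sigma z$. Let $(r;\alpha,\beta)$ be feasible. By both parts of Lemma A.1, $(4r;\beta,\delta)$ is feasible with $\delta=\Phi(z_\beta-4z)\le\frac12e^{-9z^2/2}$. Let $\varphi$ be a corresponding test.

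Let $(s_i,u_i)$ be the eigenpairs of a finite-rank spectral truncation $\Sigma'$ of $2z\Sigma$. Then $m=\int q_{\Sigma'}\,d\mu$ can be made arbitrarily close to $\sqrt{2z}\,\mathcal E$. Following Ingster, use the prior $\theta=\sum\pm\sqrt{s_i}\,u_i$ with independent fair signs. It satisfies
$$E_0L_\pi^2=\prod\cosh s_i\le e^{2z^2}.$$
Khintchine's inequality $E|\sum\pm x_i|\ge|x|/\sqrt2$ (Szarek, 1976) gives $E\rho(\theta)\ge m/\sqrt2$. Minkowski's inequality gives $E\rho(\theta)^2\le m^2$. By the Paley–Zygmund inequality, $\rho(\theta)\ge m/\sqrt8$ with probability at least $1/8$.

If $4r\le m/\sqrt8$, it follows that
$$\Big(\frac18\cdot\frac34\Big)^2\le\{E_0L_\pi(1-\varphi)\}^2\le e^{2z^2}\delta\le\tfrac12e^{-5z^2/2}.$$
This is false, because $z\ge2z_{1/4}>1.34$. Hence $r^*\ge\mathcal E\sqrt z/8$.

*Upper bound in (b).* Take $w=w_1$, so that $F=\mathcal E^2$ and $\Lambda/F\to0$. Write $T=R+T_0+2\xi(A_w\theta)$, where $T_0$ has the law of $T$ at $\theta=0$. By Lyapunov's theorem, $T_0/(\sqrt2F)$ is asymptotically standard normal. The last term has variance at most $4\Lambda R$, so it is $o_P(R)$ uniformly over $R\ge cF$. Thus $r^2=(\sqrt2z+\delta)F$ is eventually feasible for each $\delta>0$.

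*Lower bound in (b).* Fix $0<s<\sqrt2z$. Use the prior $N(0,s\Sigma')$, where $\Sigma'$ is a finite-rank truncation of $\Sigma$ with $\|\Sigma'\|_F\to1$ and $\int q_{\Sigma'}\,d\mu\sim\mathcal E$. Then $E\rho(\theta)\sim\sqrt{2s/\pi}\,\mathcal E$. The Gaussian Poincaré inequality gives $\operatorname{Var}\rho(\theta)\le s\sigma^2=o(\mathcal E^2)$.

The observation has marginal covariance $I+s\Sigma'$, and $\|\Sigma'\|_{\rm op}\to0$. So under $\theta=0$, the log-likelihood ratio converges to $N(-s^2/4,s^2/2)$. Every test with $E_0\varphi\ge1-\beta$ therefore has average rejection probability at least $\Phi(z_\beta-s/\sqrt2)-o(1)$, which exceeds $\alpha$. Consequently $r^{*2}\ge(2s/\pi-o(1))\mathcal E^2$. Let $s\uparrow\sqrt2z$. ∎

The next lemma holds for any measure $\mu$ and any kernel of the form (1) with nondecreasing $\Gamma$.

**Lemma A.6.** If $u$ equals $u_k\ge0$ on $I_k$, then
$$\tfrac12\sum u_k^2a_k^2\le\iint u(s)u(t)K(s,t)\,d\mu\,d\mu\le5\sum u_k^2a_k^2 .$$
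Moreover, $\|a\|_{4/3}/\sqrt2\le\mathcal E\le\sqrt2\,\|a\|_{4/3}$. The upper bound is achieved by the weight proportional to $v\,a_k^{1/3}$ on $I_k$.

*Proof.* The correlation $K(s,t)/\{v(s)v(t)\}$ is nonnegative. It is at least $1/2$ within a block, and at most $\min(1,2^{1-|j-k|})$ between $I_j$ and $I_k$. These upper bounds sum to $5$ over $j$, and their squares sum to $11/3$. This proves the first claim. It also bounds the integral in (2) by $\frac{11}3(\sum a_k^{4/3})^3$ for the stated weight.

For any weight, put $\bar w_k=\int_{I_k}w\,d\mu$. By the Cauchy–Schwarz and Hölder inequalities, the integral in (2) is at least
$$\tfrac14\sum a_k^4/\bar w_k^2\ge\tfrac14\Big(\sum a_k^{4/3}\Big)^3 .\qquad∎$$

For estimation we adapt the Fourier approach of Lepski et al. (1999) and the two-prior method of Cai and Low (2011). We use the identity
$$|u|=\frac2\pi\int_0^\infty\frac{1-\cos\omega u}{\omega^2}\,d\omega .\tag{5}$$
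Truncating the integral at $\lambda$ changes it by at most $4/(\pi\lambda)$.

**Lemma A.7.** Let $Y\sim N(u,I_N)$ and $f(u)=\sum d_j|u_j|$, where $d_1\ge\dots\ge d_N>0$. Suppose that for every $x$ some test rejects with probability at most $1/4$ when $f(u)<x-l$, and with probability at least $3/4$ when $f(u)>x+l$. Then $l\ge c\|d\|_{\log}$ for a universal $c>0$.

*Proof.* Comparing $u=0$ with a multiple of $d$ gives $l\ge z_{1/4}\|d\|_2$.

Let $p$ be the density proportional to $\{\sin(u/4)/u\}^4$. It has finite variance, and its Fourier transform is nonnegative and supported in $[-1,1]$. Then $p_\pm(u)=p(u)(1\pm\cos2u)$ are densities. The Fourier transform of $g=p_--p_+$ is nonpositive and vanishes on $(-1,1)$. By (5), $c_0=\int|u|g(u)\,du>0$.

Define two product priors by $u_j=U_j/\lambda_j$, where $U_j\sim p_\pm$ and $\lambda_j=C_0\sqrt{\log(j+1)}$. The difference of the two marginal densities of $Y_j$ has Fourier transform $\hat g(\omega/\lambda_j)e^{-\omega^2/2}$, which vanishes for $|\omega|<\lambda_j$. The inequality $\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)$ bounds the $L^1$ norm of this difference by $Ce^{-\lambda_j^2/4}$. For a large universal $C_0$, the two laws of $Y$ are thus within total variation distance $1/4$.

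The prior means of $f$ differ by $(c_0/C_0)\|d\|_{\log}$. Under either prior, $f$ lies within $C\|d\|_2$ of its mean with probability at least $15/16$. If the difference of the means exceeded $2l+2C\|d\|_2$, the test at their midpoint would have rejection probabilities differing by at least $3/8$. This is impossible. Combining the two bounds on $l$ proves the claim. ∎

*Proof of Theorem 4.* For the RMST distance, $\sigma z\le r^*\le\sigma(z_\alpha+z_{\beta/2})$. Parts (a) and (b) now follow from Theorem 3 and Lemma A.6.

For (d), the limit $\int|\mathbb G|\,d\mu$ has mean $\sqrt{2/\pi}\,\|a\|_1$ and second moment at most $\|a\|_1^2$. Apply the Markov inequality, and the Paley–Zygmund inequality at one third of the mean.

*Lower bound in (c).* Let $g_k$ be the trapezoid that equals $2^{k-1/2}$ on $[4^k,4^{k+1}]$ and vanishes outside $[4^{k-1},4^{k+2}]$. Then $\int(g_k')^2=17/24\le1$. Let $\theta_k(t)$ be the average of $g_k'$ over $[\Gamma(t-),\Gamma(t)]$, interpreted as $g_k'(\Gamma(t))$ at continuity points. Then
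$$h_{\theta_k}=S\,g_k(\Gamma),\qquad d_k:=\rho(\theta_k)\ge a_k/3 .$$
Within a residue class modulo 3, the trapezoids have disjoint interiors of support. So $\rho(\sum u_k\theta_k)=\sum d_k|u_k|$. Jensen's inequality gives $|\sum u_k\theta_k|\le|u|$, so this subexperiment is a randomization of $N(u,I)$. Some finite subset of one residue class has $\|d\|_{\log}\ge\|a\|_{\log}/10$.

Suppose that intervals with centers $T_n$ and half-length $l/\sqrt n$ have the required coverage along a subsequence. Lemma A.2, applied to $\mathbb 1\{\sqrt nT_n>x\}$, supplies the tests required in Lemma A.7. Hence $l\ge c\|a\|_{\log}$.

*Upper bound in (c).* Define
$$\psi_\lambda(x)=\frac2\pi\int_0^\lambda\frac{1-e^{\omega^2/2}\cos\omega x}{\omega^2}\,d\omega .$$
For standard normal $Z$, identity (5) gives $|E\psi_\lambda(u+Z)-|u||\le4/(\pi\lambda)$. The sine integral is bounded by 2, and so
$$|\psi_\lambda'|\le\frac2\pi\Big(2+\int_0^\lambda\frac{e^{\omega^2/2}-1}\omega\,d\omega\Big)\le2e^{\lambda^2/2}.$$

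Choose $N$ with $\sum_{j>N}a_j^*\le\|a\|_{\log}$, and put $\lambda_j^2=\frac12\log(j+1)$. Define $\Psi(x)$ by integrating $v\,\psi_{\lambda_j}(x/v)$ over the block of rank $j$, for $j\le N$, and $|x|$ over the rest of $[0,\tau]$. For every $h\in L^1(\mu)$, the bias of $\Psi(h+\mathbb G)$ as an estimator of $\int|h|\,d\mu$ is at most $C\|a\|_{\log}$. The Gaussian Poincaré inequality and Lemma A.6 give
$$\operatorname{Var}\Psi(h+\mathbb G)\le20\sum_j(a_j^*)^2\sqrt{j+1}\le C\|a\|_{\log}^2,\tag{6}$$
where we used $a_j^*\le\|a\|_{\log}\sqrt{\log(j+1)}/j$.

The functional $\Psi$ is Lipschitz on $L^1(\mu)$. Also, $\kappa_j\Gamma_j=\int G_j(\cdot-)^{-1}\,d(1/S_j)$ is continuous under uniform convergence, by integration by parts. So $d(\gamma_P,\gamma_{P_0})$ tends to zero uniformly over the $\delta$-neighborhood as $\delta\to0$. Chebyshev's inequality and Lemma A.3 now show that, for small $\delta$ and large $n$, the interval
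$$n^{-1/2}\big\{\Psi\big(\sqrt n(\hat S_1-\hat S_2)\big)\pm C_\alpha\|a\|_{\log}\big\}$$
has the required coverage. ∎

*Proof of Theorem 5.* The ABC null hypothesis contains the RMST null hypothesis, which gives the first inequality. The second follows from the argument in Remark 6, applied to the test that rejects when $\int|h_\theta+\mathbb G|\,d\mu\le q_\beta$.

The optimal RMST test rejects when $|\int(h_\theta+\mathbb G)\,d\mu|\le\sigma z_{\beta/2}$. Hence $r^*_{\rm RMST}=\sigma\{z_{\beta/2}+z_\alpha+O(\beta)\}$. It remains to prove $q_\beta=\sigma z_{\beta/2}+o(1/z_{\beta/2})$, which follows from
$$P\Big(\int|\mathbb G|\,d\mu>\sigma x\Big)\sim2\Phi(-x)\qquad(x\to\infty).\tag{7}$$
For Brownian motion and the Brownian bridge, such expansions are known (Janson and Louchard, 2007).

Work on $\{\Gamma>0\}$. Put $m(t)=\sigma^{-1}\int K(s,t)\,d\mu(s)$, and let $\bar\mu$ be the probability measure $m\,d\mu/\sigma$. With $f=S\Gamma$, we have
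$$f(s)f(t)/\Gamma(\tau)\le K(s,t)\le f(t).$$
So $m/f$ is bounded above and below. The covariance of $Y=\mathbb G/m$ is therefore a kernel that integrates to one against $\bar\mu$, is bounded below by some $c>0$, and has finite trace. On functions with mean zero, its operator norm is at most $1-c$.

Consequently $Y=Z+R$, where $Z=\int Y\,d\bar\mu$ is standard normal and independent of $R$, and $\int R\,d\bar\mu=0$. Moreover, $V=\int R^2d\bar\mu$ satisfies $Ee^{sV/2}<\infty$ for some $s>1$.

Now $\int|\mathbb G|\,d\mu=\sigma g(Z)$, where $g(y)=\int|y+R|\,d\bar\mu$, and
$$0\le g(y)-|y|\le\frac2{|y|}\int R^2\,\mathbb 1\{|R|>|y|\}\,d\bar\mu=o(1/|y|).$$
Thus $P(g(Z)>x\mid R)/\{2\Phi(-x)\}\to1$ almost surely. Since $g(y)^2\le y^2+V$, Mills' ratio bounds this quotient by $C(1+\sqrt V)e^{V/2}$, which is integrable. Dominated convergence proves (7). ∎

## B Extension to unbounded follow-up

*Proof of Theorem 7.* Let $t_k=\inf\{t:S(t)\le4^{-k}\}$. Then $b_k\asymp2^{-k}(t_{k+1}-t_k)$, and so $2^{-k}t_{k+1}\asymp\sum_{j\le k}2^{j-k}b_j$. Young's inequality and summation by parts give
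$$\|b\|_{4/3}^{4/3}\asymp\sum_k(2^{-k}t_{k+1})^{4/3}\asymp\int_0^\infty S(t)^{2/3}t^{1/3}\,dt .$$
The condition in (a) therefore says that $\|b\|_{4/3}<\infty$.

*Necessity.* Without censoring, $\Gamma=(\kappa_1^{-1}+\kappa_2^{-1})(1/S-1)$. On $\{S\le1/2\}$, it is comparable to $1/S$, and $v$ is comparable to $\sqrt S$. Each block defining $a$ or $b$ there meets a bounded number of blocks of the other kind. So for either norm, $\tau\|a\|\to\infty$ as $\tau\to\infty$ whenever $\|b\|=\infty$.

The lower bounds in Theorems 1 and 4 use only the scenarios $P_{n,\theta}$, which belong to $\mathcal C$ for large $n$. Since $W\ge\tau\Delta_\tau$, the constant $C$ in (a) is at least $c\tau\|a\|_{4/3}$ for every $\tau$.

For (b), fix finitely many trapezoids from one residue class, and choose $\tau$ so that $\Gamma(\tau)$ lies beyond their supports. Then $\sqrt nW\to\sum|u_k|\int_0^\infty S\,g_k(\Gamma)\,dt$, because $S$ is integrable. Lemma A.7 now excludes uniform tightness when $\|b\|_{\log}=\infty$.

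*Sufficiency.* Let $m=\lfloor\min(n_1,n_2)/2\rfloor$. Restrict all integrals to a bounded interval outside which $M\int S\le m^{-1/2}$. This changes $W$ by at most $m^{-1/2}$. The kernel $S(s\vee t)$ has the form (1) with $\Gamma=1/S$, and its block sizes for Lebesgue measure are the $b_k$. So Lemma A.6 applies to it.

(a) Use $m$ observations per group to form a difference $D'$ of empirical survival functions. Use another $m$ per group to form an independent copy $D''$. Their covariance lies between $0$ and $2M\,S(s\vee t)/m$. With the weight $w$ of Lemma A.6, the covariance operator of $D'/\sqrt w$ therefore has Hilbert–Schmidt norm at most $F=4M\|b\|_{4/3}^2/m$.

The statistic $T=\int D'D''/w\,dt$ has mean $R=\int(S_1-S_2)^2/w\,dt$, which is at least the square of the truncated $W$. Its variance is at most $F^2+2FR$. Reject when $T\le F/\sqrt\beta$. By Chebyshev's inequality, the power is at least $1-\beta$ when $S_1=S_2$, and the level is $\alpha$ once $R\ge C_{\alpha,\beta}F$.

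(b) Use a Poisson$(m)$ number of observations from each group, independently. These are available with probability tending to one. Let $N_i(t)$ count those in group $i$ that exceed $t$, and put
$$\zeta_t(\omega)=(1+\mathrm i\omega/m)^{N_1(t)}(1-\mathrm i\omega/m)^{N_2(t)}.$$
The Poisson generating function gives
$$E\zeta_t(\omega)=e^{\mathrm i\omega(S_1-S_2)(t)},\qquad E|\zeta_t(\omega)|^2\le e^{2M\omega^2S(t)/m}.$$
On the block of rank $j$, put $\lambda^2=\log(j+1)/(8M)$ and $\Omega=\lambda\sqrt{m/S(t)}$. Define
$$\Psi_t=\frac2\pi\int_0^\Omega\frac{1-\operatorname{Re}\zeta_t(\omega)}{\omega^2}\,d\omega\quad\text{if }mS(t)\lambda^2\ge1,$$
and $\Psi_t=0$ otherwise. In both cases, the bias of $\Psi_t$ for $|S_1-S_2|(t)$ is at most $C_M\sqrt{S(t)/m}/\lambda$. In the first case this follows from (5), and in the second from $|S_1-S_2|\le MS$. So $T_n=\int\Psi_t\,dt$ has bias at most $C_M\|b\|_{\log}/\sqrt m$ for the truncated $W$.

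In the first case, adding an observation beyond $t$ changes $\Psi_t$ by
$$\pm\frac2{\pi m}\int_0^\Omega|\zeta_t(\omega)|\,\frac{\sin\{(N_1-N_2)(t)\arctan(\omega/m)\}}\omega\,d\omega .$$
Drop the increasing factor $|\zeta_t|$ for a moment. The integral over any subinterval of $[0,m]$ is then universally bounded. To see this, substitute $\omega=m\tan x$ and note that $x/(\sin x\cos x)$ is increasing and bounded on $[0,\pi/4]$. The range beyond $m$ contributes at most $\log_+(\Omega/m)\le\log_+\lambda^2$.

By the second mean value theorem, the change in $\Psi_t$ is at most $C|\zeta_t(\Omega)|(1+\log_+\lambda^2)/m$. Its $L^2$ norm is thus at most $u(t)/m$, where $u=C(j+1)^{1/4}$ on the block of rank $j$.

The Poisson Poincaré inequality bounds a variance by the integrated mean square of such add-one changes (Last and Penrose, 2018, Theorem 18.7). Together with Minkowski's inequality, it gives
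$$\operatorname{Var}T_n\le\frac1m\sum_{i=1}^2\iint u(s)u(t)S_i(s\vee t)\,ds\,dt\le\frac{C_M}m\|b\|_{\log}^2 .$$
The last step uses Lemma A.6 and the estimate in (6). This proves uniform tightness. ∎

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bastian, P., Dette, H., Koletzko, L. and Möllenhoff, K. (2024). Comparing regression curves: an $L^1$-point of view. *Ann. Inst. Statist. Math.* 76.

Berger, R. L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* 24.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

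Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* 27.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.

Feldman, V., McMillan, A., Sivakumar, S. and Talwar, K. (2024). Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S. and Louchard, G. (2007). Tail estimates for the Brownian excursion area and other Brownian areas. *Electron. J. Probab.* 12.

Janssen, A. (2000). Nonparametric bioequivalence tests for statistical functionals and their efficient power functions. *Statist. Decisions* 18.

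Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.

Johnson, B. McK. and Killeen, T. (1983). An explicit formula for the c.d.f. of the $L_1$ norm of the Brownian bridge. *Ann. Probab.* 11.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lin, X. and Xu, Q. (2010). A new method for the comparison of survival distributions. *Pharm. Stat.* 9.

Liu, T., Ditzhaus, M. and Xu, J. (2020). A resampling-based test for two crossing survival curves. *Pharm. Stat.* 19.

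Mack, S., Möllenhoff, K. and Dobler, D. (2026). A better comparison under right-censoring: ABC statistic for equivalence testing and quantification. arXiv:2606.03415.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.

Romano, J. P. (2005). Optimal testing of equivalence hypotheses. *Ann. Statist.* 33.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wellek, S. (1993). A log-rank test for equivalence of two survivor functions. *Biometrics* 49.
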